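# A Short Proof of Asymptotic Normality for Two-Step Kernel Estimation with Auxiliary Information and Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Shao (2018) estimate $E(Y\mid U=u_0)$ by two nested kernel regressions on estimated linear indices, the inner one involving an auxiliary variable $Z$. Their main theorem asserts asymptotic normality at the rate of the outer regression alone. We give a short, self-contained proof. Fourier inversion factors the one troublesome double sum into single sums, after which one consequence of Bernstein's inequality controls every stochastic remainder. The proof allows arbitrary root-$n$ index estimators computed from the same sample, Lipschitz kernels and unbounded responses, and it identifies the asymptotic bias. The printed theorem needs some repair. In particular, it omits a condition on the spread of the auxiliary index and a tail condition on the covariates. We state both and show by examples that neither can simply be dropped.

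**Key Words:** Bernstein's inequality; Fourier inversion; Kernel regression; Partial mean; Sufficient dimension reduction.

## 1 Introduction

A training sample often records, along with a response $Y$ and covariates $U$, a variable $Z$ that will be missing when predictions are made. The target is still $\psi(u_0)=E(Y\mid U=u_0)$, but one can regress $Y$ on $(Z,U)$ first and then smooth the fitted values over the observations near $u_0$. An early two-stage smoother with an auxiliary variable is that of Chen (1996). Xie and Shao (2018) combine each of the two steps with sufficient dimension reduction (SDR). Their Theorem 1 says that the resulting estimator is asymptotically normal at the rate $n^{-m/(2m+d)}$, where $m$ and $d$ are the order and dimension of the outer kernel. We refer throughout to the arXiv version of their paper and have not compared it with the journal version.

Their proof takes five lemmas. Two replace the estimated SDR matrices by the true ones, with the key estimate referred by analogy to the supplement of Ma and Zhu (2012). Three more remove the inner regression, using uniform convergence results (Newey, 1994; Hansen, 2008) and a projection lemma for V-statistics (Newey and McFadden, 1994). The limit is then taken from Bierens (1987).

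We know of no other proof of this theorem, although related nested estimators have been studied for conditional treatment effects. Li, Zhou and Zhu (2020) work with a known outer index, compactly supported covariates and a several times differentiable inner kernel. Huang and Yang (2020) estimate both indices, with twice differentiable kernels and the U-process theory of Nolan and Pollard (1987).

The proof given here needs only Bernstein's inequality and Lindeberg's theorem from probability, for three reasons. First, we bound the remainders uniformly over a root-$n$ ball of matrices, so the full estimator is never compared with its version at the true matrices. Second, we expand the inner ratio about the expectations of its kernel sums, so the linear term is exactly centered. Third, we write the inner kernel as a Fourier integral. The doubly centered sum, diagonal included, then becomes an integral of products of ordinary sample means.

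Each device has a history. Truncation followed by an exponential inequality on a grid is standard; see Hansen (2008). Expansions uniform in an estimated index appear in Escanciano, Jacho-Chávez and Lewbel (2014). Parzen (1962) and Bierens (1983) used Fourier inversion to prove uniform consistency, and Shen, Han and Witten (2020) used it to separate the variables of a V-statistic. Our contribution is to combine them for this theorem.

The theorem is not correct exactly as printed, and our statement makes four repairs. The lower bound on the index density is imposed around the points where the inner estimate is evaluated. A constant in the normalization is corrected. The covariates have finite second moments. Finally, the evaluation points must not be too concentrated. The original proof obtains this last property from a joint density that its assumptions do not provide. In other respects we keep or weaken the original hypotheses.

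Section 2 describes the estimators and gives two examples that explain the added conditions. Section 3 states the assumptions and the theorem. The Appendix contains the complete proof.

## 2 Methodology

Let $(Y_i,Z_i,U_i)$, $i=1,\dots,n$, be independent copies of $(Y,Z,U)$. Put $W=(Z,U)$ and $\mathbf y=(1,Y)^\top$. For a function $F$ of one observation, $P_nF$ is its sample mean, $PF$ is its expectation, and $\nu F=P_nF-PF$. Primes denote an independent copy of the observation.

A triple of matrices $\tau=(\tilde C_z,\tilde C_u,\tilde C)$ determines an inner index, an evaluation point and an outer index:
$$
V_\tau=\tilde C_z^\top Z+\tilde C_u^\top U\in\mathbb R^k,\qquad
X_\tau=\tilde C_z^\top Z+\tilde C_u^\top u_0\in\mathbb R^k,\qquad
T_\tau=\tilde C^\top(U-u_0)\in\mathbb R^d .
$$
Let $\varphi_\tau(v)=E(Y\mid V_\tau=v)$. We drop the subscript at the true value $\tau_0$, for which Xie and Shao make two choices.

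- The first is $\tau_0=(C_z,C_u,C)$, with $d=d_1$. Here $E(Y\mid Z,U)=\varphi(V)$, and $C_z^\top Z$ is independent of $U$ given $C^\top U$.
- The second is $\tau_0=(D_z,BD_u,BD)$, with $d=d_2$. Here $E(Y\mid U)=E(Y\mid B^\top U)$ and $E(Y\mid Z,B^\top U)=\varphi(V)$, and $D_z^\top Z$ is independent of $B^\top U$ given $D^\top B^\top U$.

In both cases iterated expectation gives
$$
\psi(u_0)=E\{\varphi(X)\mid T=0\}. \tag{1}
$$
This is the only consequence of the SDR structure that we use.

The outer kernel is $K(t)=\prod_{l=1}^d\kappa(t_l)$, where $\kappa$ is Lipschitz, compactly supported and of order $m\ge2$. Thus $\int\kappa=1$ and $\int t^l\kappa(t)\,dt=0$ for $0<l<m$. The inner kernel $L$ is a product kernel of the same kind on $\mathbb R^k$, of order $\bar m\ge2$. Write $K_h=h^{-d}K(\cdot/h)$, $L_b=b^{-k}L(\cdot/b)$ and $\Phi(a_1,a_2)=a_2/a_1$. The two steps are
$$
\hat\gamma_\tau(x)=P_n[\mathbf y\,L_b(V_\tau-x)],\qquad \hat\varphi_\tau=\Phi(\hat\gamma_\tau), \tag{2}
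$$
$$
\hat\psi(\tau)=P_n[K_h(T_\tau)\,\hat\varphi_\tau(X_\tau)]\big/P_nK_h(T_\tau), \tag{3}
$$
where observations with zero outer weight are omitted from (3). The estimator $\hat\psi_{d_1}(u_0)$ is $\hat\psi(\hat\tau)$ with $\hat\tau=(\hat C_z,\hat C_u,\hat C)$. The estimator $\hat\psi_{d_2}(u_0)$ is $\hat\psi(\hat\tau)$ with $\hat\tau=(\hat D_z,\hat B\hat D_u,\hat B\hat D)$.

Xie and Shao, who write $\bar d$ and $\hbar$ for our $k$ and $b$, take $h\asymp n^{-1/(2m+d)}$ and $b\asymp n^{-s}$, where
$$
s\bar m>\frac m{2m+d},\qquad sk<\frac m{2m+d},\qquad s(k+1)<\frac{m+d}{2m+d}. \tag{4}
$$
The next two examples show that smoothness and (4) are not enough.

**Example 1.** Let $U^{(1)},U^{(2)},U^{(3)},e,\varepsilon$ be independent. The coordinates $U^{(l)}$ of $U$ have a compactly supported $C^\infty$ density that is positive on $[-3,3]$. The variable $e$ has a $C^\infty$ density supported in $[-1,1]$, and $\varepsilon\sim N(0,1)$. Set
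$$
Z=U^{(1)}+e,\qquad V=(Z,U^{(2)},U^{(3)})^\top,\qquad Y=|V|^2+\varepsilon,\qquad u_0=0 .
$$
Then $T=U^{(1)}$, $X=(Z,0,0)^\top$, $k=3$ and $d=1$. The vector $W$ has a compactly supported $C^\infty$ density, and the density of $V$ is positive around the evaluation points. So all the densities and regression functions in Section 3 are smooth, jointly in $\tau$ and their arguments, where they are used. With $m=2$ and $\bar m=6$, condition (4) reads $1/15<s<2/15$.

Take $\hat\tau=\tau_0$. Then $\hat\psi(\tau_0)=\sum_jc_jY_j$, where the $c_j$ depend only on the covariates and sum to one. Moreover, $c_j=0$ unless $U_j^{(2)}$ and $U_j^{(3)}$ are both $O(b)$. The number $N$ of nonzero weights is therefore $O_p(nb^2)$. Given the covariates, the estimator is normal with variance $\sum_jc_j^2\ge1/N$. If $s>1/10$, then $h/b^2\to\infty$, and hence
$$
(nh)^{1/2}\,|\hat\psi(\tau_0)-\psi(u_0)|\to\infty\quad\text{in probability.}
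$$
Thus the asserted rate fails for $1/10<s<2/15$. Theorem 1 below shows that it holds for $1/15<s<1/10$.

**Example 2.** In Example 1, take $s=1/12$ and change the response to $Y=(1+|V|^2)\varepsilon$, so that $\varphi_\tau\equiv0$. Add an independent auxiliary variable $Z^*$ with $\Pr(Z^*>z)=z^{-1/5}$ for $z\ge1$. Let $\hat\tau$ be the root-$n$ perturbation of $\tau_0$ that adds $n^{-1/2}Z^*$ to the first coordinates of $V$ and $X$. All assumptions of Section 3 hold except $E|W|^2<\infty$.

The number of observations with nonzero outer weight, $|U^{(2)}|>1$ and $Z^*>n^3$ is binomial with mean of order $n^{1/5}$. The probability that a value of $Z^*$ above $n^3$ lies within $n^{2/3}$ of another value is $O(n^2n^{2/3}n^{-3})=o(1)$. So, with probability tending to one, some evaluation point with nonzero weight has an empty inner window, and (3) contains $0/0$. Some tail condition is therefore needed even to define the estimator.

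## 3 Asymptotic Properties

Let $f_\tau$ and $p_\tau$ be the densities of $V_\tau$ and $T_\tau$, and put
$$
\gamma_\tau=(f_\tau,\ \varphi_\tau f_\tau)^\top,\qquad \mu_\tau(t)=E\{\varphi_\tau(X_\tau)\mid T_\tau=t\}.
$$
As in Xie and Shao (2018), the SDR estimators are taken to be root-$n$ consistent. Hence $\hat\tau-\tau_0=O_p(n^{-1/2})$ for both choices of $\hat\tau$. Their dependence on the sample is otherwise arbitrary.

**Assumption 1.** We have $p(0)>0$. There are $c>0$ and an open set $G$ such that $f\ge c$ on $G$ and, almost surely on $\{|T|\le c\}$, the ball of radius $2c$ about $X$ lies in $G$.

The original condition is $\inf_vf(v)\ge c$. No density satisfies it on all of $\mathbb R^k$. If it is read on the support of $f$, the smoothing bias bound $O(b^{\bar m})$ used in the original proof fails at the boundary. Assumption 1 is its interior version.

**Assumption 2.** $E|W|^2<\infty$, and $E|Y|^{2q}<\infty$ for some $q>1$.

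**Assumption 3.** The following hold uniformly for $\tau$ in a neighborhood of $\tau_0$.

(i) On $G$, the function $E(Y^2\mid V_\tau=v)$ is bounded, as are $\gamma_\tau$ and its derivatives up to order $\bar m$.

(ii) For $|t|\le c$, the functions $p_\tau$ and $\mu_\tau p_\tau$ and their derivatives up to order $m$ are bounded and Lipschitz. The function $E\{\varphi_\tau(X_\tau)^2\mid T_\tau=t\}$ is bounded there, and is continuous at $t=0$ when $\tau=\tau_0$.

(iii) Both $p_\tau(0)-p(0)$ and $\mu_\tau(0)p_\tau(0)-\mu(0)p(0)$ are $O(|\tau-\tau_0|)$.

These conditions follow, after shrinking $c$ and $G$ if necessary, from Assumption 3 of Xie and Shao applied to $\gamma_\tau$, with the regression function evaluated at $U=u_0$ as in their appendix. Two small deductions are involved. An $L^1$ bound on a function and a Lipschitz bound on its top derivatives bound its Taylor polynomials in $L^1$ on balls of fixed radius, and so bound all its derivatives. For (iii), first move $\tilde C$, in which they assume Lipschitz continuity, and then move $(\tilde C_z,\tilde C_u)$, integrating their bound on the expected gradient along a segment. Their Assumption 3(iv) is not needed.

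**Assumption 4.** $h=\lambda^{2/(2m+d)}n^{-1/(2m+d)}$ with $\lambda>0$, and $b\asymp n^{-s}$ with
$$
s\bar m>\frac m{2m+d},\qquad s(2k+1)<1,\qquad sk<1-\frac1q .
$$

The middle inequality is the sum of the last two in (4), and the final one is part of their Assumption 2. Assumption 4 thus admits all their bandwidths. Their requirement $2m>d$ is not needed.

**Assumption 5.** For every $A>0$,
$$
\Pr\big(|T|\le Ah,\ |T'|\le Ah,\ |X-X'|\le Ab\big)=o(h^db^k/\log n).
$$

**Theorem 1.** *(i) Let Assumptions 1–5 hold for $\tau_0=(C_z,C_u,C)$ and $d=d_1$. Then*
$$
(nh^d)^{1/2}\{\hat\psi_{d_1}(u_0)-\psi(u_0)\}\Longrightarrow
N\!\left(\frac{\lambda\beta}{p(0)},\ \frac{g}{p(0)}\int K^2(t)\,dt\right), \tag{5}
$$
*where $g=\operatorname{Var}\{\varphi(X)\mid T=0\}$ and*
$$
\beta=\frac{\int t^m\kappa(t)\,dt}{m!}\sum_{l=1}^d\partial_l^m\big[\{\mu-\psi(u_0)\}\,p\big](0).
$$
*(ii) The same conclusion holds for $\hat\psi_{d_2}(u_0)$ when the assumptions hold for $\tau_0=(D_z,BD_u,BD)$ and $d=d_2$.*

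Since $(nh^d)^{1/2}=\lambda^{d/(2m+d)}n^{m/(2m+d)}$, the rate is $n^{-m/(2m+d)}$. Xie and Shao print the limit in (5), with $\beta$ unspecified, under the normalization $n^{m/(2m+d)}$. That is exact for $\lambda=1$, and otherwise omits the factor $\lambda^{d/(2m+d)}$.

We close with a discussion of Assumption 5. Suppose that some $k_0$ coordinates of $X$ have, together with $T$, a joint density $\pi$ with $\sup_{|t|\le c}\int\pi(x,t)^2dx<\infty$. By the Cauchy–Schwarz inequality, the probability in Assumption 5 is $O(h^{2d}b^{k_0})$. The assumption therefore holds if
$$
(k-k_0)\,s<d/(2m+d). \tag{6}
$$

When $k_0=k$, condition (6) is no restriction. This is the setting of Lemma 6 of Xie and Shao, which uses a joint density of $C_z^\top Z$ and $C^\top U$ and treats the second moment of a weight built from it as bounded. The choice $k_0=0$ is always available, so Assumption 5 also follows from (4) whenever $d\ge m$.

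When $C_z$ has rank less than $k$, as in their three examples, the full joint density does not exist, but (6) can still be used. Our Example 1 has $k_0=1$ and shows that the threshold in (6) cannot be raised. The cause is familiar from partial means: coordinates that are held fixed are not averaged out (Newey, 1994; Lee, 2018). Li, Zhou and Zhu (2020) likewise find that the first step may or may not be negligible, depending on how the two sets of regressors overlap.

## Appendix

Subtracting a constant from $Y$ shifts (3) by that constant and preserves the assumptions. By (1), we may therefore assume $\psi(u_0)=\mu(0)=0$.

Fix $M>0$ and let $\Omega_n=\{\tau:|\tau-\tau_0|\le Mn^{-1/2}\}$. Throughout, $n$ is large and $\lesssim$ means inequality up to a constant, which may depend on $M$. **All bounds, including $O_p$ and $o_p$ bounds, are uniform over $\tau\in\Omega_n$.** Put $r_n=(nh^d)^{1/2}$ and $\ell_n=(\log n/n)^{1/2}$. Assumption 4 gives, for some $\epsilon>0$,
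$$
r_nh^m=\lambda,\qquad r_nb^{\bar m}\to0,\qquad
\min\{nh^{d+2},\ nb^{2k},\ nb^k(h\wedge b)^2\}\ge n^{2\epsilon}. \tag{7}
$$
For the last claim, use $m\ge2$, $k+2\le2k+1$, $sk<1/2$ and $h^2\gtrsim n^{-2/5}$.

Lemma 1 is the maximal inequality, Lemma 2 contains two deterministic estimates, and Lemma 3 removes the noise of the inner regression.

**Lemma 1.** *Let $F_\theta$ be functions of one observation, possibly depending on $n$, with $\theta$ in a subset of a Euclidean space of fixed dimension. Suppose that, for a constant $\alpha$,*
$$
|\theta|\le n^\alpha,\qquad |F_{\theta_1}-F_{\theta_2}|\le n^\alpha|\mathbf y|(1+|W|)\,|\theta_1-\theta_2|. \tag{8}
$$
*Suppose also that $P|F_\theta|^2\lesssim\sigma^2$, where $\sigma=\sigma_n\ge1$, and that either*
$$
\text{(a) } |F_\theta|\lesssim\sigma/\ell_n\qquad\text{or}\qquad\text{(b) } |F_\theta|\lesssim\sigma b^{-k/2}|\mathbf y| .
$$
*Then $\sup_\theta|\nu F_\theta|=O_p(\sigma\ell_n)$.*

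*Proof.* By taking components we may assume that $F_\theta$ is real. Bernstein's inequality states that, if $|F-PF|\le H$ and $\operatorname{Var}F\le v$, then
$$
\Pr(|\nu F|>t)\le2\exp\{-nt^2/(2v+2Ht/3)\}.
$$
In case (a) this gives $\Pr(|\nu F_\theta|>x\sigma\ell_n)\le2n^{-c_1x}$ for all $x\ge1$ and some $c_1>0$. The index set has an $n^{-\alpha-1}$-net of polynomial size, to which a union bound applies once $x$ is large. By (8) and Assumption 2, passing from the net to the whole set costs $O_p(1/n)$.

In case (b), let $y_n=n^{1/(2q)}$. Since $sk<1-1/q$, we have $b^{-k/2}y_n\le1/\ell_n$. Hence (a) applies to $F_\theta1\{|\mathbf y|\le y_n\}$. With probability tending to one the truncation changes no sample value, because $n\Pr(|\mathbf y|>y_n)\to0$. It changes $PF_\theta$ by
$$
O(\sigma b^{-k/2}y_n^{1-2q})=O\{\sigma/(n\ell_n)\}=O(\sigma\ell_n).\qquad\square
$$

For a suitable constant $M_1$, the three distances $|V_\tau-V|$, $|X_\tau-X|$ and $|T_\tau-T|$ are at most
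$$
\delta=M_1n^{-1/2}(1+|W|).
$$
Assumption 2 gives $E\delta^2\lesssim1/n$ and $\Pr(\delta>c/2)=o(1/n)$. Define
$$
S=\{|T|\le c,\ \delta\le c/2\},\qquad w_\tau=1_S\,K_h(T_\tau).
$$
Then $w_\tau=K_h(T_\tau)$ unless $\delta>c/2$. So, with probability tending to one, we may replace $K_h(T_\tau)$ by $w_\tau$ in (3) for all $\tau\in\Omega_n$ at once. A product is understood to be zero when its kernel weight is zero. By Assumption 3(ii),
$$
|w_\tau|\lesssim h^{-d},\qquad \Pr(w_\tau\ne0)\lesssim h^d. \tag{9}
$$

Let $G_0$ be the set of centers of balls of radius $c$ contained in $G$. It is bounded, because $f\ge c$ on $G$ and $\int f=1$. On $S$, the segment from $X$ to $X_\tau$ lies in $G_0$. Let $K$ and $L$ vanish outside the balls of radius $A$ about the origin, and put
$$
\bar\gamma_\tau(x)=P[\mathbf y\,L_b(V_\tau-x)],\qquad \bar\varphi_\tau=\Phi(\bar\gamma_\tau).
$$

**Lemma 2.** *On $G_0$, the function $\bar\gamma_\tau$ is bounded and its first coordinate is at least $c/2$. On the event $S$,*
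$$
|\bar\varphi_\tau(X_\tau)-\varphi_\tau(X_\tau)|\lesssim b^{\bar m},\qquad
|\bar\varphi_\tau(X_\tau)-\varphi(X)|\lesssim n^{-\epsilon}+\delta .
$$

*Proof.* Let $x\in G_0$. Taylor's formula gives
$$
\bar\gamma_\tau(x)=\int L(t)\,\gamma_\tau(x+bt)\,dt=\gamma_\tau(x)+O(b^{\bar m}).
$$
Let $I$ be the event that $V$ or $V_\tau$ lies within $Ab$ of $x$. Assumption 3(i) gives $E(|\mathbf y|^21_I)\lesssim b^k$. Since $L$ is Lipschitz, the Cauchy–Schwarz inequality yields
$$
|\bar\gamma_\tau(x)-\bar\gamma_{\tau_0}(x)|\lesssim b^{-k-1}E(\delta|\mathbf y|1_I)\lesssim(nb^{k+2})^{-1/2}.
$$
By (7), both $\bar\gamma_\tau$ and $\gamma_\tau$ thus equal $\gamma+O(n^{-\epsilon})$ on $G_0$. The claims follow because $\gamma$ and its gradient are bounded, $f\ge c$, and $\Phi$ is smooth where $a_1>0$. $\square$

Every family to which we apply Lemma 1 satisfies (8). Indeed, the three indices are Lipschitz in $\tau$ with constant $O(1+|W|)$, and $S$ does not depend on $\tau$. Our families are built from these by products, expectations and composition with functions whose bounds and Lipschitz constants are polynomial in $n$, with at most one outside factor $\mathbf y$. For $\Phi$ and $\nabla\Phi$, the required bounds come from Lemma 2.

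As a first application, use Lemma 1(a) with $\sigma=h^{-d/2}$ for $w_\tau$ and $|w_\tau|$. By (9) and Assumption 3(ii)–(iii),
$$
P_n|w_\tau|=O_p(1),\qquad P_nw_\tau=\int K(t)\,p_\tau(ht)\,dt+o_p(1)=p(0)+o_p(1). \tag{10}
$$

**Lemma 3.** $P_n\big[w_\tau\{\hat\varphi_\tau(X_\tau)-\bar\varphi_\tau(X_\tau)\}\big]=o_p(1/r_n)$.

*Proof.* Put $\Delta_\tau(x)=\hat\gamma_\tau(x)-\bar\gamma_\tau(x)=\nu[\mathbf yL_b(V_\tau-x)]$. Lemma 1(b), with $\theta=(\tau,x)$ and $\sigma=b^{-k/2}$, gives
$$
\sup_{x\in G_0}|\Delta_\tau(x)|^2=O_p(\ell_n^2b^{-k})=o_p(n^{-1/2}).
$$
In particular, the inner denominators exceed $c/4$ on $G_0$ with probability tending to one. Let $a_\tau=w_\tau\nabla\Phi\{\bar\gamma_\tau(X_\tau)\}$, so that $|a_\tau|\lesssim|w_\tau|$. By Taylor's formula and (10), the quantity in the lemma equals $P_n[a_\tau^\top\Delta_\tau(X_\tau)]+o_p(n^{-1/2})$. Writing $P_n=\nu+P$, with the function $\Delta_\tau$ held fixed, we get
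$$
P_n[a_\tau^\top\Delta_\tau(X_\tau)]=\nu[a_\tau^\top\Delta_\tau(X_\tau)]+\nu[\mathbf y^\top R_\tau(V_\tau)],
\qquad R_\tau(v)=P[a_\tau L_b(v-X_\tau)]. \tag{11}
$$

*The first term of (11).* A compactly supported Lipschitz function on $\mathbb R$ is square integrable, and so is its derivative. By Plancherel's theorem and the Cauchy–Schwarz inequality, its Fourier transform is integrable, with absolute integral $O(\rho^{-1/2})$ outside $[-\rho,\rho]$. Since $L$ is a product of such functions,
$$
L(x)=\int e^{i\omega^\top x}\Lambda(\omega)\,d\omega,\qquad \int|\Lambda|<\infty,\qquad \int_{|\omega|>n^2}|\Lambda|\lesssim\frac1n .
$$
Substituting this formula separates the two sums:
$$
\nu[a_\tau^\top\Delta_\tau(X_\tau)]
=b^{-k}\int\nu\big[a_\tau e^{-i\omega^\top X_\tau/b}\big]^\top\,\nu\big[\mathbf y\,e^{i\omega^\top V_\tau/b}\big]\,\Lambda(\omega)\,d\omega. \tag{12}
$$
Apply Lemma 1 with $\theta=(\tau,\omega)$ and $|\omega|\le n^2$. The first factor is $O_p(h^{-d/2}\ell_n)$ by case (a), and the second is $O_p(\ell_n)$ by case (b). For all other $\omega$, the factors are at most $(P_n+P)|a_\tau|$ and $(P_n+P)|\mathbf y|$, which are $O_p(1)$. Hence $r_n$ times (12) is
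$$
O_p\{r_nb^{-k}(h^{-d/2}\ell_n^2+n^{-1})\}=O_p\{(nb^{2k})^{-1/2}\log n\}=o_p(1).
$$

*The second term of (11).* Let
$$
Q=\sup_{\tau\in\Omega_n}\Pr\big(w_\tau w_\tau'\ne0,\ |X_\tau-X_\tau'|\le2Ab\big).
$$
When $\delta$ and $\delta'$ are at most $h\wedge b$, this event implies the event of Assumption 5 with constant $2A+2$. By independence, (9) and Markov's inequality, the rest of the event has probability $O[h^d/\{n(h\wedge b)^2\}]$. So (7) gives $Q=o(h^db^k/\log n)$.

Writing a square as an expectation over two independent copies, we have
$$
|R_\tau(v)|^2\lesssim E\big|w_\tau w_\tau'\,L_b(v-X_\tau)\,L_b(v-X_\tau')\big| .
$$
The integrand vanishes off the event defining $Q$. With $\sigma^2=1+h^{-2d}b^{-k}Q$, it follows that
$$
\int|R_\tau(v)|^2dv\lesssim\sigma^2,\qquad \sup_v|R_\tau(v)|^2\lesssim\sigma^2b^{-k}.
$$
Since $R_\tau$ vanishes outside $G$, Assumption 3(i) gives $P|\mathbf y^\top R_\tau(V_\tau)|^2\lesssim\sigma^2$. By Lemma 1(b), the second term of (11) is $O_p(\sigma\ell_n)$. This is $o_p(1/r_n)$, because $(r_n\sigma\ell_n)^2=\sigma^2h^d\log n\to0$. $\square$

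### Proof of Theorem 1

Both parts concern $\hat\psi(\hat\tau)$, so one argument serves. Let $\xi=K_h(T)\varphi(X)$ and $\zeta_\tau=w_\tau\bar\varphi_\tau(X_\tau)$. Both are $O(h^{-d})$. By Lemma 3, the numerator of (3) is
$$
\nu\xi+\nu(\zeta_\tau-\xi)+P\zeta_\tau+o_p(1/r_n). \tag{13}
$$

*The first term is asymptotically normal.* Since $\mu(0)=0$, Assumption 3(ii) gives $P\xi=O(1)$ and $h^dP\xi^2\to g\,p(0)\int K^2$. The independent centered summands of $r_n\nu\xi$ are bounded by $O(1/r_n)\to0$. Lindeberg's theorem gives
$$
r_n\nu\xi\Longrightarrow N\Big(0,\ g\,p(0)\int K^2\Big).
$$

*The second term is negligible.* We have
$$
|\zeta_\tau-\xi|\lesssim n^{-\epsilon}|w_\tau|+h^{-d-1}\delta .
$$
On $S$ this follows from Lemma 2 and the Lipschitz property of $K$. Off $S$ we have $\zeta_\tau=0$, and $\xi\ne0$ forces $\delta>c/2$. Hence, by (7) and (9),
$$
P(\zeta_\tau-\xi)^2\lesssim h^{-d}\{n^{-2\epsilon}+(nh^{d+2})^{-1}\}\lesssim h^{-d}n^{-2\epsilon}.
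$$
Lemma 1(a) with $\sigma=h^{-d/2}/\log n$ gives $r_n\nu(\zeta_\tau-\xi)=O_p\{(\log n)^{-1/2}\}$.

*The third term is the bias.* For small $\eta>0$, let $J_\tau(\eta)=E\{K_\eta(T_\tau)\varphi_\tau(X_\tau)\}$. By Lemma 2, the Cauchy–Schwarz inequality and Assumption 3(ii),
$$
|P\zeta_\tau-J_\tau(h)|\lesssim b^{\bar m}+h^{-d/2}\Pr(\delta>c/2)^{1/2}=o(1/r_n).
$$
Define $\beta_\tau$ by the formula for $\beta$, with $\mu_\tau p_\tau$ in place of $\mu p$. Taylor's formula and Assumption 3(ii)–(iii) give, uniformly in small $\eta$,
$$
J_\tau(\eta)=\int K(t)\,(\mu_\tau p_\tau)(\eta t)\,dt=\eta^m\beta_\tau+O(\eta^{m+1}+n^{-1/2}). \tag{14}
$$

First fix $\eta$ and take any sequence $\tau_n\in\Omega_n$. The variables $K_\eta(T_{\tau_n})\varphi_{\tau_n}(X_{\tau_n})$ converge almost surely to $K_\eta(T)\varphi(X)$ by Lemma 2, and they are bounded in $L^2$ by Assumption 3(ii). Thus $J_{\tau_n}(\eta)\to J_{\tau_0}(\eta)$, and (14) gives $\limsup_n|\beta_{\tau_n}-\beta|\lesssim\eta$. As $\eta$ is arbitrary, $\beta_\tau\to\beta$ uniformly on $\Omega_n$. Now take $\eta=h$ in (14) to obtain $r_nP\zeta_\tau\to\lambda\beta$.

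Dividing (13) by the denominator in (10), we conclude that
$$
\sup_{\tau\in\Omega_n}\left|r_n\hat\psi(\tau)-\frac{r_n\nu\xi+\lambda\beta}{p(0)}\right|=o_p(1).
$$
This holds for every $M$, and $\limsup_n\Pr(\hat\tau\notin\Omega_n)\to0$ as $M\to\infty$. The same expansion therefore holds at $\hat\tau$, which proves (5). $\square$

## References

Bierens, H. J. (1983). Uniform consistency of kernel estimators of a regression function under generalized conditions. *Journal of the American Statistical Association*, 78, 699–707.

Bierens, H. J. (1987). Kernel estimators of regression functions. In *Advances in Econometrics: Fifth World Congress*, Vol. 1, 99–144. Cambridge University Press.

Chen, R. (1996). Incorporating extra information in nonparametric smoothing. *Journal of Multivariate Analysis*, 58, 133–150.

Escanciano, J. C., Jacho-Chávez, D. T., and Lewbel, A. (2014). Uniform convergence of weighted sums of non and semiparametric residuals for estimation and testing. *Journal of Econometrics*, 178, 426–443.

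Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory*, 24, 726–748.

Huang, M.-Y. and Yang, S. (2020). Robust inference of conditional average treatment effects using dimension reduction. arXiv:2008.13137.

Lee, Y.-Y. (2018). Partial mean processes with generated regressors: continuous treatment effects and nonseparable models. arXiv:1811.00157.

Li, L., Zhou, N., and Zhu, L. (2020). Outcome regression-based estimation of conditional average treatment effect. arXiv:2009.10482.

Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. *Journal of the American Statistical Association*, 107, 168–179.

Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. *Econometric Theory*, 10, 233–253.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, Vol. 4, 2111–2245. Elsevier.

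Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. *Annals of Statistics*, 15, 780–799.

Parzen, E. (1962). On estimation of a probability density function and mode. *Annals of Mathematical Statistics*, 33, 1065–1076.

Shen, Y., Han, F., and Witten, D. (2020). Exponential inequalities for dependent V-statistics via random Fourier features. arXiv:2001.01297.

Xie, B. and Shao, J. (2018). Nonparametric estimation of conditional expectation with auxiliary information and dimension reduction. arXiv:1805.03353. Journal version: *Journal of the American Statistical Association*, 116 (2021), 1346–1357.
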